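\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbf D}\newcommand{\X}{\mathbf X}\newcommand{\Y}{\mathbf Y}
\newcommand{\N}{\mathbf N}\newcommand{\R}{\mathbf R}\newcommand{\Z}{\mathbf Z}
\newcommand{\U}{\mathbf U}\newcommand{\V}{\mathbf V}\newcommand{\bP}{\mathbf P}
\newcommand{\T}{^{\rm T}}\newcommand{\Ex}{\mathbb E}\newcommand{\eps}{\varepsilon}
\begin{document}

\title{When More Measurement Vectors Hurt: Exact Data Volume Thresholds for Simultaneous BOMP/BOLS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additional measurement vectors are generally expected to make joint sparse recovery easier. We prove that they can make greedy recovery fail, even without noise and with a Gaussian measurement matrix, and we determine when and by how much. First, we find the sharp measurement threshold of simultaneous block orthogonal matching pursuit and orthogonal least squares for an arbitrary signal matrix $\X$. With $n$ candidate blocks it is $2\Phi(\X)\ln n$, up to explicit error terms, where $\Phi$ compares the spectral norm of each tail of $\X$ with the strongest block in that tail. We then evaluate the threshold for independent snapshots. If the sources are independent and centered, it tends to zero as the data volume grows. If they share a mean or a common component, it approaches a positive limit from below. A range of measurement budgets then permits recovery at a finite data volume and forbids it at all large volumes. Compared with processing the vectors separately, joint processing can raise the threshold by a factor approaching $4$ for identically distributed entries, and by a factor $(1+o(1))\ln\ln n$ for arbitrary signals. Both factors are optimal.
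\end{abstract}

\section{Introduction}

In the multiple measurement vector (MMV) problem, a matrix $\X\in\mathbb R^{N\times E}$ whose columns have a common support is to be found from
\begin{equation}\label{model}
\Y=\D\X+\N,
\end{equation}
where $\D\in\mathbb R^{M\times N}$ is known and $\N$ is noise. The number $E$ of measurement vectors is called the data volume. In the block MMV (BMMV) problem, the rows of $\X$ form $n$ blocks of length $d$, of which $k$ are nonzero.

Greedy algorithms build the support one block at a time. Simultaneous block orthogonal matching pursuit (S-BOMP) combines the simultaneous \cite{TGS} and block \cite{EKB} forms of OMP. Lu, Wang and Chen \cite{LWC} introduced its orthogonal least squares counterpart, S-BOLS, and a fast variant, FS-BOLS. Their recovery conditions restrict $E$ from above as well as from below, and they attribute the upper restriction to accumulated noise. These conditions are only sufficient, so they leave a basic question open. Can too much data actually destroy recovery?

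Most average-case results point the other way. Under suitable conditions on $\D$, the failure bounds of \cite{GRSV,ER} decay exponentially in $E$. Some limits of this benefit are also known. Simultaneous OMP does not profit from rank in the worst case \cite{DE}, and in noise it need not succeed as $E\to\infty$ \cite{DLJH}. An extra vector need not improve the information-theoretic limit \cite{JR}. For convex programs, \cite{BF} constructs instances on which separate recovery succeeds and joint recovery fails. None of these results gives an upper threshold on the data volume.

Locating such a threshold requires a necessary and sufficient condition with the right constant. For Gaussian $\D$ and $d=E=1$, OMP succeeds with $O(k\ln n)$ measurements \cite{TG}, and the constant $2$ suffices \cite{FR}. Sufficient conditions that improve with $E$ are known for rank-aware algorithms \cite{KLY,BD}. The benefit of decaying magnitudes is studied in \cite{FRG,HDS}. A sharp threshold depending on the signal matrix is known for the multivariate group Lasso \cite{OWJ}, but that threshold is largest at $E=1$. We are not aware of a published counterpart for simultaneous greedy algorithms.

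This paper provides one and uses it to answer the question. Its contributions are the following.
\begin{enumerate}
\item For Gaussian $\D$, we prove matching sufficient and necessary conditions for all three algorithms (Theorems~\ref{suff} and~\ref{conv}). They cover arbitrary $\X$, $d$ and $E$, and every $k\le n/2$.
\item For independent snapshots, we give the threshold as a function of $E$ (Theorem~\ref{law}). We show that a component common to the sources creates an upper limit on the data volume, and we compute that limit (Theorem~\ref{dich} and Corollary~\ref{window}).
\item We identify the cause. Averaging over snapshots equalizes the block energies, which removes the decay that greedy selection exploits. It does not average out the common component. White noise of moderate level creates no upper limit (Corollary~\ref{noise}).
\item We find the largest possible loss. It is a factor $4$ for identically distributed entries (Theorem~\ref{four}) and a factor $(1+o(1))\ln\ln n$ in general (Theorem~\ref{price} and Corollary~\ref{loglog}).
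\end{enumerate}

Section~\ref{prelim} fixes the model, and Section~\ref{algs} recalls the algorithms. Section~\ref{guar} gives the recovery conditions, Section~\ref{vol} analyzes the data volume, and Section~\ref{concl} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{prelim}

\subsection{Notations}
The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The $i$-th column block of $\D$ is $\D_i\in\mathbb R^{M\times d}$, and the $i$-th row block of $\X$ is $\X_i\in\mathbb R^{d\times E}$. For a set $T$ of block indices, $\D_T$ and $\X_T$ collect the corresponding blocks. The $e$-th column of $\X$ is $\X^{(e)}$. The projection onto the orthogonal complement of the range of $\D_T$ is $\bP_T^\perp$. We write $L=\ln n$ and $\ln_+=\max\{\ln,0\}$. Positive constants $C$ and $c$ may change from line to line.

\subsection{BMMV Model}
Unless stated otherwise, $\D$ has i.i.d.\ $\mathcal N(0,1/M)$ entries, $N=nd$ and $1\le k\le n/2$. The matrices $\X$ and $\N$ are fixed, or independent of $\D$. The support is labeled $S=\{1,\dots,k\}$, so that the energies $\tau_i=\|\X_i\|_F^2$ satisfy $\tau_1\ge\dots\ge\tau_k>0$.

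\subsection{Useful Definitions}
\begin{definition}[Spectral tail ratio]
Let $\Phi_l(\X)=\|\X_{\{l,\dots,k\}}\|^2/\tau_l$, and
\begin{equation}\label{Phi}
\Phi(\X)=\max_{l\le k}\Phi_l(\X)=\sup_{t>0}\frac1t\Big\|\sum_{i:\,\tau_i\le t}\X_i\T\X_i\Big\|.
\end{equation}
\end{definition}

Always $\Phi_l\le k-l+1$. The ratio is small if the energies decay quickly, or if the blocks point in many different directions. For $d=E=1$ it is essentially the reciprocal of the signal-to-interference ratio used in \cite{FRG} for a detector that is given an ordering in advance.

\section{Joint Block-Sparse Recovery Algorithms}\label{algs}

Each algorithm starts with $\Lambda=\emptyset$. Given $\Lambda$, it forms $\R=\bP_\Lambda^\perp\Y$ and adds the index $i\notin\Lambda$ with the largest score
\[
\operatorname{sc}(i)=\|\mathbf G_i^{-1/2}\D_i\T\R\|_F,\qquad
\mathbf G_i=\begin{cases}
\mathbf I,&\text{S-BOMP},\\
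\D_i\T\bP_\Lambda^\perp\D_i,&\text{S-BOLS},\\
\text{diagonal part of }\D_i\T\bP_\Lambda^\perp\D_i,&\text{FS-BOLS}.
\end{cases}
\]
For S-BOLS, the squared score is the decrease in residual energy. Ties are resolved by a fixed ordering of the blocks.

As in \cite{LWC}, an algorithm \emph{succeeds} if its first $k$ selections are the elements of $S$. The \emph{run restricted to} $J\supseteq S$ uses the same rule with candidates in $J$ only. This run depends on $\D$ only through $\D_J$.

\section{Performance Guarantees}\label{guar}

\subsection{Some Useful Lemmas}
We first collect four standard facts.

\begin{lemma}[\cite{LT,DS,Mu}]\label{std}
Let $\mathbf G$ be an $a\times b$ matrix with i.i.d.\ $\mathcal N(0,1)$ entries, and let $u>0$.
\begin{enumerate}
\item[(a)] If $f$ is $\lambda$-Lipschitz in the Frobenius norm, then $\Pr(f(\mathbf G)>\Ex f+u)\le e^{-u^2/(2\lambda^2)}$.
\item[(b)] If $a\ge b$, all singular values of $\mathbf G$ lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$.
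\item[(c)] (Bartlett) If $a\ge b$ and $\mathbf G=\mathbf Q\U$ is the Gram--Schmidt factorization, the entries of $\U$ above the diagonal are i.i.d.\ $\mathcal N(0,1)$.
\item[(d)] (L\'evy) Partial sums $\mathbf S_1,\dots,\mathbf S_m$ of independent symmetric random matrices satisfy $\Pr(\max_j\|\mathbf S_j\|_F>u)\le2\Pr(\|\mathbf S_m\|_F>u)$.
\end{enumerate}
\end{lemma}

The next lemma lets us treat the three algorithms together.

\begin{lemma}\label{cond}
Let $0<\eta<1/10$, $0\le q\le k$ and $M\ge C(\eta)(kd+(q+1)L)$. With probability at least $1-1/n$, the following holds for all disjoint $\Lambda,J$ whose union has at most $q+1$ elements outside $S$: the singular values of $\bP_\Lambda^\perp\D_J$ lie in $[1-\eta,1+\eta]$. In particular, if $|\Lambda\setminus S|\le q$ and $i\notin\Lambda$, then
\begin{equation}\label{score}
(1-\eta)\operatorname{sc}(i)\le\|\D_i\T\R\|_F\le(1+\eta)\operatorname{sc}(i).
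\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{pcond}.\end{IEEEproof}

\subsection{Main Recovery Conditions}

\begin{theorem}\label{suff}
For each $\eps\in(0,1)$ there are $C,c>0$ such that, if
\begin{equation}\label{suffcond}
M\ge(2+\eps)\Phi(\X)L\quad\text{and}\quad
M\ge C\Big(kd+L+\frac{L\|\N\|^2+d\|\N\|_F^2}{\tau_k}\Big),
\end{equation}
then each of S-BOMP, S-BOLS and FS-BOLS succeeds with probability at least $1-Cn^{-c}$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{psuff}.\end{IEEEproof}

The converse has the same leading constant. It also allows the algorithm $q$ extra iterations.

\begin{theorem}\label{conv}
For each $\eps\in(0,1)$ there are $C,c>0$ with the following property. Let $\N=\mathbf0$, and let $q$ be an integer with $0\le q\le cM/L$ and $q+1\le n^{1-\eps}$. Suppose that, for some $l\le k$,
\begin{equation}\label{convcond}
C\Big(kd+L+k\ln\ln\frac{n\tau_1}{\tau_l}\Big)\le M\le(2-\eps)\Phi_l(\X)\ln\frac n{q+1}.
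\end{equation}
Then, for each of the three algorithms, the first $k+q$ selections miss an element of $S$ with probability at least $1-C/n$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{pconv}.\end{IEEEproof}

Take $q=0$. Whenever $M$ exceeds the left side of \eqref{convcond}, the noiseless transition is at
\[
M=2\Phi(\X)\ln n .
\]
The difficulty in the converse is that a weak correct block can win because the interference happens to favor it, and the selection order adapts to that interference. The proof shows that this cannot happen often enough to remove a significant part of a tail.

Since $\Phi\le k$, Theorem~\ref{suff} contains the noiseless $2k\ln n$ scaling of \cite{FR}. For $d=1$ and fixed $E$, the group Lasso threshold of \cite{OWJ} is $2\psi\ln(n-k)$, where $\psi=\|\sum_{i\in S}\X_i\T\X_i/\tau_i\|$. By \eqref{Phi}, $\Phi\le\psi\le k$. For $E=1$ we have $\psi=k$, so extra vectors cannot raise $\psi$ above its single-vector value. In contrast, $\Phi$ starts below $k$ because it is sensitive to decay, and this advantage can be lost.

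\section{Data Volume Analysis}\label{vol}

\subsection{Exact Volume Thresholds}
Let the $e$-th column of the nonzero block $\X_i$ be
\begin{equation}\label{src}
\mathbf x_{i,e}=\boldsymbol\omega_e+\boldsymbol\xi_{i,e}\in\mathbb R^d.
\end{equation}
The common components $\boldsymbol\omega_e$ are i.i.d. The innovations $\boldsymbol\xi_{i,e}$ are i.i.d., centered, and independent of the $\boldsymbol\omega_e$. Both have finite sixth moments, and $\mathbf x=\boldsymbol\omega+\boldsymbol\xi$ is almost surely nonzero. A constant $\boldsymbol\omega$ gives i.i.d.\ entries with a mean, such as nonnegative amplitudes. A random $\boldsymbol\omega$ gives correlated sources.

Put $s=\Ex\|\mathbf x\|^2$ and $v=\Ex\operatorname{Var}(\|\mathbf x\|^2\mid\boldsymbol\omega)$. With $\Z=\X_1$ denoting a generic block before sorting, and $\boldsymbol\Omega=[\boldsymbol\omega_1,\dots,\boldsymbol\omega_E]$, define
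\begin{equation}\label{cE}
c_E=\sup_{t>0}\frac1t\Big\|\Ex\big[\Z\T\Z\,1\{\|\Z\|_F^2\le t\}\bigm|\boldsymbol\Omega\big]\Big\|,
\qquad c_\infty=\frac{\|\Ex\,\boldsymbol\omega\boldsymbol\omega\T\|}{s}.
\end{equation}
We keep $d$ and the distributions fixed, take $\N=\mathbf0$, and let
\begin{equation}\label{regime}
n,k\to\infty,\qquad M/(2k\ln n)\to\alpha\in(0,\infty).
\end{equation}

\begin{theorem}\label{law}
Fix $E$ and condition on $\boldsymbol\Omega$. Under \eqref{regime}, the success probability of each algorithm tends to $1$ if $\alpha>c_E$ and to $0$ if $\alpha<c_E$. If instead $E\to\infty$ with $n$, at any rate, the same holds unconditionally with $c_\infty$. When $\ln k=o(\ln n)$, failure persists with $\lfloor ck\rfloor$ extra iterations, for some $c>0$ independent of $n$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{plaw}.\end{IEEEproof}

The question is therefore decided by the shape of the sequence $c_E$.

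\begin{theorem}\label{dich}
\begin{enumerate}
\item[(a)] If $\boldsymbol\omega=\mathbf0$, then $c_E\to0$. If also $\boldsymbol\xi$ is symmetric, then $c_E$ is nonincreasing and $c_E\le1/E$.
\item[(b)] If $\Pr(\boldsymbol\omega\ne\mathbf0)>0$ and $v>0$, then $c_\infty>0$ and, in probability as $E\to\infty$,
\begin{equation}\label{expand}
c_E=c_\infty\bigg(1-(1+o(1))\frac{\sqrt v}{s}\sqrt{\frac{\ln E}{E}}\bigg).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{pdich}.\end{IEEEproof}

\begin{corollary}\label{window}
Let $\boldsymbol\omega$ be a nonzero constant and $v>0$. Then $c_E$ attains a minimum $c_*<c_\infty$ at a finite volume $E_*$. For $c_*<\alpha<c_\infty$, the number $E_+(\alpha)=\max\{E:c_E\le\alpha\}$ is finite. The success probability tends to $1$ at $E=E_*$, and to $0$ along every sequence of volumes exceeding $E_+(\alpha)$. Moreover,
\[
E_+\big((1-\delta)c_\infty\big)=(2+o(1))\frac{v}{s^2}\,\frac{\ln(1/\delta)}{\delta^2}\qquad(\delta\to0).
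\]
\end{corollary}
\begin{IEEEproof}
Here $c_E$ is deterministic, so the claims about $E_*$ and $E_+$ follow from \eqref{expand}. Every sequence of volumes has a subsequence that is constant or tends to infinity, and Theorem~\ref{law} applies to it.
\end{IEEEproof}

Three examples with $d=1$ illustrate the result.
\begin{itemize}
\item For entries uniform on $[0,1]$, $c_1=1/3$ and $c_\infty=3/4$. With $M\sim k\ln n$, one measurement vector gives exact recovery, and every sufficiently large number of them gives failure.
\item For entries $\frac12\pm1$ with equal probabilities, $c_1=5/9$ and $c_\infty=1/5$. For $\alpha$ slightly below $1/5$, recovery fails at $E=1$, succeeds at intermediate volumes, and fails again at large volumes.
\item For centered unit-variance Gaussian sources with pairwise correlation $\rho\in(0,1)$, $c_\infty=\rho$ and $v=2(1-\rho^2)$. By \eqref{expand}, suitable $\alpha<\rho$ and $E$ make the limiting success probability as close to $1$ as desired. For the same $\alpha$, it tends to $0$ when $E\to\infty$.
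\end{itemize}

No noise is present in these examples. In the signal and noise model of \cite{LWC}, on the other hand, all large volumes succeed.

\begin{corollary}\label{noise}
Let the nonzero entries of $\X$ be i.i.d.\ $\mathcal N(0,1)$ and the entries of $\N$ be i.i.d.\ $\mathcal N(0,\sigma^2)$. There are absolute constants $C,c>0$ such that, if $\sigma\le c$ and $M\ge C(kd+L)$, each algorithm succeeds with probability at least $1-Cn^{-c}$ for every $E\ge32L/d$.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{pnoise}.\end{IEEEproof}

\subsection{The Cost of Additional Measurement Vectors}
We now determine how large the loss can be.

\begin{theorem}\label{four}
If $\boldsymbol\omega$ is constant, so that the $\mathbf x_{i,e}$ are i.i.d., then $c_E\le4c_1$ for all $1\le E\le\infty$. The constant $4$ cannot be reduced, even for $d=1$ and bounded positive entries.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{pfour}.\end{IEEEproof}

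If the sources have different distributions, the loss is unbounded. The following result needs no signal model.

\begin{theorem}\label{price}
Let $\X$ be jointly $k$ block-sparse, with $\Phi(\X^{(e)})\le\phi$ for every column. Then
\begin{equation}\label{priceeq}
\Phi(\X)\le\phi\Big(4+\ln_+\frac{k}{4\phi}\Big).
\end{equation}
Conversely, let $G\ge1$ and $B=\operatorname{lcm}(1,\dots,G)$. There is a matrix with $d=1$, $E=B$, $k=GB$ and equal row energies such that $\Phi(\X^{(e)})=B$ for all $e$ and $\Phi(\X)\ge B\sum_{g\le G}1/g$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{pprice}.\end{IEEEproof}

\begin{corollary}\label{loglog}
Let $\N=\mathbf0$, $\eps\in(0,1)$ and $n\ge3$. If $M_0\ge C(\eps)(kd+L)$ and $M_0\ge(2+\eps)\Phi(\X^{(e)})L$ for all $e$, then joint recovery succeeds with probability at least $1-Cn^{-c}$ whenever $M\ge(4+\ln\ln n)M_0$.

Conversely, there are signals and numbers $M_0$ satisfying these conditions for which, with probability tending to $1$, all columns are recovered separately from $M_0$ measurements. For the same signals, joint recovery fails with probability tending to $1$ for any $M$ with $M_0\le M\le(1-\eps)M_0\ln\ln n$.
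\end{corollary}
\begin{IEEEproof}See Appendix~\ref{ploglog}.\end{IEEEproof}

\begin{remark}
Replacing $\Y$ by $\Y\mathbf B$, for a fixed matrix $\mathbf B$, replaces $\X$ by $\X\mathbf B$. Theorems~\ref{suff} and~\ref{conv} therefore also evaluate any fixed linear preprocessing that preserves the support. For example, suppose that the $\mathbf x_{i,e}$ are i.i.d.\ with a density. Differences of disjoint pairs of snapshots are then symmetric, and Theorem~\ref{dich}(a) shows that using them removes the upper limit on the volume.
\end{remark}

\section{Conclusions}\label{concl}
The upper limit on data volume suggested in \cite{LWC} does occur, and it needs no noise. For Gaussian measurement matrices, the spectral tail ratio gives the threshold of all three algorithms. It shows that the limit arises when averaging flattens the block energies while a common component remains. The resulting loss is at most a factor $4$ for identically distributed entries and $(1+o(1))\ln\ln n$ in general, and both bounds are sharp.

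The results have three limitations. The converse is noiseless. It does not give the constant when $M$ is of order $kd$. It also does not cover runs with many more than $k$ iterations.

\appendix

\subsection{Proof of Lemma~\ref{cond}}\label{pcond}
There are at most $n^{q+1}$ sets $F\subseteq S^c$ with $|F|\le q+1$, and $\D_{S\cup F}$ has at most $3kd$ columns. Take $\sqrt{3kd/M}\le\eta/2$. By Lemma~\ref{std}(b), all these matrices have singular values in $[1-\eta,1+\eta]$, except with probability $2n^{q+1}e^{-M\eta^2/8}\le1/n$. The bounds pass to $\bP_\Lambda^\perp\D_J$ because
\[
\|\bP_\Lambda^\perp\D_J\mathbf z\|=\min_{\mathbf z'}\|\D_J\mathbf z+\D_\Lambda\mathbf z'\|.
\]
Taking $J=\{i\}$ places the eigenvalues of $\mathbf G_i$ in $[(1-\eta)^2,(1+\eta)^2]$, which gives \eqref{score}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{suff}}\label{psuff}
The use of a restricted run comes from \cite{TG}, and the use of a maximal inequality along it comes from \cite{FR}.

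Put $\eta=\eps/200$, $\mu^2=M/(2L)$ and $h=\lceil\eta\mu^2\rceil$. For large $C$, \eqref{suffcond} gives
\[
h\le2\eta\mu^2,\qquad\Phi\le\frac{\mu^2}{1+\eps/2},\qquad\|\N\|\le\eta^2\mu\sqrt{\tau_k}.
\]
For nonempty $T\subseteq S$, let $H$ consist of its $\min\{h,|T|\}$ strongest blocks. Define
\[
\ell_T=\|\X_H\|_F^2/|H|\ge\tau_k,\qquad\R_T=\bP_{S\setminus T}^\perp(\D_T\X_T+\N).
\]
Every block in $T\setminus H$ has energy at most $\ell_T$, so $\|\X_T\|_F^2\le k\ell_T$. We use the event of Lemma~\ref{cond} with $q=0$. On it $\|\D_S\|\le1+\eta$, and hence, for large $C$,
\begin{equation}\label{frob}
\sqrt{d/M}\,\|\R_T\|_F\le\eta\sqrt{\ell_T}.
\end{equation}

\emph{Step 1: a correct block has a large score, for every $T$.}
Write $\bP=\bP_{S\setminus T}^\perp$ and $\R_T=\bP\D_H\X_H+\V$, where $\V=\bP(\D_{T\setminus H}\X_{T\setminus H}+\N)$. Then
\[
\langle\X_H,\D_H\T\R_T\rangle=\|\bP\D_H\X_H\|_F^2+\langle\D_H\X_H,\V\rangle.
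\]
The matrix $\V$ is independent of $\D_H$. So the last term has magnitude at most $|g_T|\,\|\V\|\,\|\X_H\|_F/\sqrt M$, with $g_T$ standard normal. By union bounds, with probability at least $1-4/n$, every $T$ satisfies both
\[
|g_T|\le\sqrt{2(k+L)}\qquad\text{and}\qquad|g_T|\le2\sqrt{|T|L}.
\]
If $|T|>h$, then $\|\V\|\le(1+\eta)\sqrt{\Phi\ell_T}+\|\N\|\le2\mu\sqrt{\ell_T}$. The term is then at most $h\ell_T\sqrt{8(k+L)/(\eta M)}\le\eta h\ell_T$. If $|T|\le h$, then $\|\V\|\le\|\N\|$, and the term is at most $\sqrt2\eta^2|T|\ell_T$.

In both cases $\langle\X_H,\D_H\T\R_T\rangle\ge(1-3\eta)|H|\ell_T$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{true}
\max_{i\in T}\|\D_i\T\R_T\|_F\ge(1-3\eta)\sqrt{\ell_T}.
\end{equation}

\emph{Step 2: wrong blocks have small scores along the restricted run.}
Condition on $\D_S$, with $\|\D_S\|\le1+\eta$. This fixes the run restricted to $S$ and its sets $T$ of unselected blocks. Let $b_j=(1+\eta)^j$ for $j\in\mathbb Z$, and assign an iteration to level $j$ if $b_{j-1}<\ell_T\le b_j$. At most $k$ levels occur.

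Let $\psi_j=b_j^{-1}\sum_{i:\tau_i\le b_j}\tau_i$. At level $j$ we have $\|\X_T\|^2\le(h+\min\{\Phi,\psi_j\})b_j$. Call the level critical if $\psi_j>\mu^2/10$. Since $\sum_j\psi_j\le2k/\eta$, there are at most $40kL/(\eta M)\le L$ critical levels. From $\|\R_T\|\le(1+\eta)\|\X_T\|+\|\N\|$ we obtain
\[
\|\R_T\|\le\begin{cases}(1-\eps/8)\mu\sqrt{b_j},&\text{at a critical level},\\ \mu\sqrt{b_j}/2,&\text{otherwise}.\end{cases}
\]
Fix $i\notin S$ and consider the first iteration at level $j$. By \eqref{frob} and Lemma~\ref{std}(a),
\[
\Pr\big(\|\D_i\T\R_T\|_F>(1-9\eta)\sqrt{b_j}\big)\le\exp\Big(-\frac{(1-10\eta)^2L\mu^2b_j}{\|\R_T\|^2}\Big).
\]
This is at most $n^{-1-\eps/8}$ at a critical level, and at most $n^{-3}$ otherwise.

The differences of successive residuals, together with the final residual, have mutually orthogonal ranges. Their images under $\D_i\T$ are therefore independent and symmetric. Lemma~\ref{std}(d), applied backward in time, extends the bound to all later iterations at the cost of a factor $2$. Thus, except with probability $2n(Ln^{-1-\eps/8}+kn^{-3})$, every iteration satisfies
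\begin{equation}\label{false}
\max_{i\notin S}\|\D_i\T\R_T\|_F\le(1-8\eta)\sqrt{\ell_T}.
\end{equation}

By \eqref{score}, \eqref{true} and \eqref{false}, some correct block beats every wrong block at each iteration. The actual run therefore coincides with the restricted run. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{conv}}\label{pconv}
We may assume that $n$ is large in terms of $\eps$. Put
\[
\eta=\frac\eps{200},\quad L'=\ln\frac n{q+1}\ge\eps L,\quad\tau=\tau_l,\quad h=\Big\lfloor\frac{\eta M}{2L}\Big\rfloor.
\]
Call $\{l,\dots,k\}$ the tail. It has at least $\Phi_l\ge M/(2L)$ elements. Hence $q\le k$ and $h\le\eta\Phi_l$. Also $h\ge\eta M/(4L)\ge k/L$. We work on the event of Lemma~\ref{cond}.

Suppose that the first $k+q$ selections cover $S$. Stop the run when $S$ is covered, and let $F$ be the set of wrong selections, so that $|F|\le q$. The run agrees with the run restricted to $S\cup F$. Let $i_t$ be its $t$-th selection, let $\R_t$ be the residual just before that selection, and set $\gamma_t=\|\D_{i_t}\T\R_t\|_F$. We derive a contradiction outside events of total probability $O(1/n)$.

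\emph{Step 1: every winning score is large.}
Fix a possible set $F$ and an iteration of the run restricted to $S\cup F$. Its residual $\R$ is independent of the remaining wrong blocks, of which there are at least $n/3$. Testing the first column of $\D_i$ against the top left singular vector of $\R$ gives $\|\D_i\T\R\|_F\ge\|\R\|\,|g_i|/\sqrt M$, with independent standard normal $g_i$.

For large $n$, $\Pr(|g_i|\ge(1-\eta)\sqrt{2L'})\ge e^{-(1-\eta)L'}$. The probability that no $|g_i|$ reaches this value is at most $\exp(-(q+1)e^{\eta L'}/3)$. We take a union bound over the at most $n^{q+1}$ choices of set and iteration. By \eqref{score}, with probability at least $1-1/n$, all $t$ satisfy
\begin{equation}\label{g1}
\gamma_t\ge(1-3\eta)\sqrt{2L'/M}\,\|\R_t\|.
\end{equation}
Let $\Lambda$ be the selected set and $T=S\setminus\Lambda$. Then $\R_t=\bP_\Lambda^\perp\D_T\X_T$, so $\|\D_T\T\R_t\|_F\ge(1-\eta)\|\R_t\|_F$. Therefore also
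\begin{equation}\label{g2}
\gamma_t\ge\|\R_t\|_F/(2\sqrt k).
\end{equation}

\emph{Step 2: dividing the run into cells.}
Let $H$ be the first $h$ tail blocks selected. Consider the iterations up to the selection of the last of them. Divide these iterations into maximal intervals, called cells, on which
\[
\big\lfloor\ln\|\R_t\|_F^2/\ln(1+L^{-3})\big\rfloor
\]
is constant. For a cell $I$, let $a(I)$ be its first iteration, $T_I$ the correct blocks still unselected just before $a(I)$, and $H_I$ the elements of $H$ selected in $I$. Fewer than $h$ tail blocks are removed before any of these iterations. Hence
\begin{equation}\label{tailbig}
\|\X_{T_I}\|^2\ge(\Phi_l-h)\tau\ge(1-\eta)\Phi_l\tau,
\end{equation}
and $\tau/2\le\|\R_t\|_F^2\le2k\tau_1$ throughout. The number of cells is thus at most $J=\lceil2+2L^3\ln(4k\tau_1/\tau)\rceil$.

Define
\[
\theta_I=\max\Big\{(1-5\eta)\sqrt{2L'/M}\,\|\X_{T_I}\|,\ \frac{\|\X_{T_I}\|_F}{3\sqrt k}\Big\}.
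\]
For $t\in I$, orthogonality and \eqref{g2} give
\begin{equation}\label{drift}
\|\R_{a(I)}-\R_t\|_F^2=\|\R_{a(I)}\|_F^2-\|\R_t\|_F^2\le L^{-3}\|\R_t\|_F^2\le4kL^{-3}\gamma_t^2.
\end{equation}
In particular, $\sqrt{2L'/M}\,\|\R_{a(I)}-\R_t\|\le\eta\gamma_t$. Both norms of $\R_{a(I)}$ are at least $1-\eta$ times those of $\X_{T_I}$. Thus \eqref{g1} and \eqref{g2} give the first inequality in
\begin{equation}\label{theta}
\gamma_t\ge\theta_I\quad(t\in I),\qquad\sqrt\tau\le(1-\eps/5)\theta_I.
\end{equation}
The second follows from \eqref{tailbig} and the upper bound on $M$ in \eqref{convcond}.

\emph{Step 3: the order within a cell has little effect.}
Arrange $S\cup F$ in selection order, and factor $\D_{S\cup F}=\mathbf Q\U$ by Gram--Schmidt. Index the blocks of $\mathbf Q$ and $\U$ by iteration, and put $\mathbf A_u=\sum_{w\ge u}\U_{uw}\X_{i_w}$. Then $\R_t=\sum_{u\ge t}\mathbf Q_u\mathbf A_u$, and for $t\in I$,
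\begin{equation}\label{tri}
\D_{i_t}\T(\R_{a(I)}-\R_t)=\sum_{a(I)\le u<t}\U_{ut}\T\mathbf A_u.
\end{equation}
Let $\mathbf W_I$ be the part of $\U_{I,I}$ strictly above its block diagonal.

For a fixed ordering and fixed cells, Lemma~\ref{std}(c) shows that the free entries of the matrices $\mathbf W_I$ are i.i.d.\ $\mathcal N(0,1/M)$. Filling in the other entries independently and using Jensen's inequality gives $\Ex\|\mathbf W_I\|^2=O(|I|d/M)$. The function $(\sum_I\|\mathbf W_I\|^2)^{1/2}$ is $1$-Lipschitz in these entries. There are $e^{O(kL)}$ choices of ordering and cells. By Lemma~\ref{std}(a), with probability at least $1-1/n$, all choices satisfy
\[
\sum_I\|\mathbf W_I\|^2=O\big((kd+kL)/M\big)\le L.
\]

The last iteration of $I$ never occurs as an index $u$ in \eqref{tri}. By \eqref{drift}, the sum of $\|\mathbf A_u\|_F^2$ over the other iterations of $I$ is at most $L^{-3}\|\R_{a(I)}\|_F^2\le11kL^{-3}\theta_I^2$. Consequently,
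\[
\sum_I\theta_I^{-2}\sum_{t\in I}\|\D_{i_t}\T(\R_{a(I)}-\R_t)\|_F^2\le11kL^{-2}\le\eta^2h.
\]
Together with \eqref{theta} and the triangle inequality, this yields
\begin{equation}\label{coarse}
\Big(\sum_I\theta_I^{-2}\|\D_{H_I}\T\R_{a(I)}\|_F^2\Big)^{1/2}\ge(1-\eta)\sqrt h.
\end{equation}

\emph{Step 4: a union bound over coarse descriptions.}
A description consists of $F$, $H$, and a label in $\{1,\dots,J,\infty\}$ for each element of $S\cup F$. The label records the cell in which the element is selected, with $\infty$ for selection after the last cell. The description determines $T_I$, $H_I$ and $\theta_I$. The number of descriptions is at most
\begin{equation}\label{count}
n^q\,2^k(J+1)^{2k}\le\exp\Big(qL+O\Big(k\ln\ln\frac{n\tau_1}\tau\Big)\Big).
\end{equation}

Fix a description. Order $S\cup F$ by label, placing the elements of $H$ first within each label and breaking the remaining ties by index. Let $\U'$ be the Gram--Schmidt factor for this deterministic order. For $i\in H$, put
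\[
\Z_i=\sum_{j\text{ after }i}\U'_{ij}\X_j.
\]
By Lemma~\ref{std}(c), the $\Z_i$ are independent centered Gaussian matrices. For $i\in H_I$, the rows of $\Z_i$ are independent with covariance at most $\X_{T_I}\T\X_{T_I}/M$. Define
\[
\zeta=\Big(\sum_I\theta_I^{-2}\sum_{i\in H_I}\|\Z_i\|_F^2\Big)^{1/2}.
\]
The definition of $\theta_I$ gives $\Ex\zeta^2\le9hkd/M\le(\eps/20)^2h$. It also shows that $\zeta$ is $L'^{-1/2}$-Lipschitz in the underlying standard normal variables. Hence
\[
\Pr(\zeta>\eps\sqrt h/10)\le e^{-\eps^2hL'/800}\le e^{-\eps^3\eta M/3200}.
\]
For large $C$ and small $c$, this bound and \eqref{count} show that $\zeta\le\eps\sqrt h/10$ for all descriptions, with probability at least $1-1/n$.

Now take the description of the actual run. Reordering within cells does not change $\R_{a(I)}$. Since $H_I$ comes first in its cell,
\[
\D_{H_I}\T\R_{a(I)}=(\U'_{H_I,H_I})\T\big[\U'_{ii}\X_i+\Z_i\big]_{i\in H_I}.
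\]
Every submatrix of $\U'$ has norm at most $1+\eta$, and $\|\X_i\|_F\le\sqrt\tau$ for $i\in H$. By \eqref{theta}, the left side of \eqref{coarse} is at most
\[
\big[(1+\eta)^2(1-\eps/5)+(1+\eta)\eps/10\big]\sqrt h<(1-\eta)\sqrt h.
\]
This contradicts \eqref{coarse}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{law}}\label{plaw}
Let $\boldsymbol\Gamma(t)=k^{-1}\sum_{i\in S:\tau_i\le t}\X_i\T\X_i$, so that $\Phi/k=\sup_t\|\boldsymbol\Gamma(t)\|/t$. The ratio $\|\boldsymbol\Gamma(t)\|/t$ is at most the fraction of nonzero blocks with $\tau_i\le t$.

First fix $E$ and $\boldsymbol\Omega$. The unsorted blocks are i.i.d.\ and $\boldsymbol\Gamma$ is monotone. The Glivenko--Cantelli argument therefore shows that $\boldsymbol\Gamma(t)$ converges to its expectation uniformly in $t$. For $t\le t_0$, both the empirical and the limiting ratios are at most $\Pr(\|\Z\|_F^2\le t_0\mid\boldsymbol\Omega)+o(1)$. This probability tends to $0$ with $t_0$. Hence $\Phi/k\to c_E$.

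Next let $E\to\infty$, and put $\lambda=\|\Ex\,\boldsymbol\omega\boldsymbol\omega\T\|$. The $kd\times E$ matrix $\boldsymbol\Xi$ of innovations satisfies
\[
\Ex\|\boldsymbol\Xi\|^4\le\Ex\|\boldsymbol\Xi\T\boldsymbol\Xi\|_F^2=O(k^2E+kE^2).
\]
Thus, in probability and uniformly over $T\subseteq S$,
\[
\|\X_T\|=\sqrt{|T|}\,\|\boldsymbol\Omega\|+o(\sqrt{kE}),\qquad\|\boldsymbol\Omega\|^2/E\to\lambda.
\]
For each $\eta>0$, all but $o(k)$ energies lie between $(1-\eta)sE$ and $(1+\eta)sE$. So $\|\boldsymbol\Gamma(t)\|/t$ is $o(1)$ for $t<(1-\eta)sE$, and at most $c_\infty/(1-\eta)+o(1)$ for larger $t$. At $t=(1+\eta)sE$ it tends to $c_\infty/(1+\eta)$. Hence $\Phi/k\to c_\infty$.

If $\alpha$ exceeds the limit, Theorem~\ref{suff} applies. If $\alpha$ is below it, choose a level $t$ at which the limiting ratio exceeds $\alpha$. This level is a constant in the first case and $(1+\eta)sE$ in the second. Let $l$ be the first index with $\tau_l\le t$. Then $\Phi_l\ge k\|\boldsymbol\Gamma(t)\|/t$ and $\tau_l\ge\|\boldsymbol\Gamma(t)\|\ge\alpha t$. Also $\tau_1=O(kE)$ in probability, so $\tau_1/\tau_l\le k^2$ with probability tending to $1$. The left side of \eqref{convcond} is then $o(M)$, and Theorem~\ref{conv} applies with $q=0$.

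If $\ln k=o(L)$, it also applies with $q=\lfloor ck\rfloor$ for small $c$, because $\ln(n/(q+1))\sim L$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{dich}}\label{pdich}
Let $p(t)=\Pr(\|\Z\|_F^2\le t\mid\boldsymbol\Omega)$, and let $K(t)$ be the matrix norm in \eqref{cE}. Since $K(t)/t\le p(t)$, the range $t\le sE/2$ contributes $o(1)$ to the supremum.

For each unit vector $\mathbf w$, we have $\Ex\|(\Z-\boldsymbol\Omega)\mathbf w\|^2=\Ex\|\boldsymbol\xi\|^2$. The triangle inequality in $L^2$ gives
\begin{equation}\label{K}
\big|\sqrt{K(t)}-\|\boldsymbol\Omega\|\sqrt{p(t)}\big|\le(\Ex\|\boldsymbol\xi\|^2)^{1/2}.
\end{equation}

(a) Here $K(t)\le s$ by \eqref{K}, so $c_E\to0$. If $\boldsymbol\xi$ is symmetric, the matrix in \eqref{cE} is a multiple of the identity, and
\[
K(t)=\Ex\big[\|\mathbf x_{1,1}\|^21\{\|\Z\|_F^2\le t\}\big].
\]
This is nonincreasing in $E$. By exchangeability it is at most $t/E$.

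(b) All error terms below are in probability with respect to $\boldsymbol\Omega$. Since $\|\boldsymbol\Omega\|^2=\lambda E+O(\sqrt E)$ with $\lambda=sc_\infty$, \eqref{K} gives $K(t)=\lambda Ep(t)+O(\sqrt E)$ uniformly in $t$.

Given $\boldsymbol\Omega$, the variable $\|\Z\|_F^2$ is a sum of independent terms. Its mean is $m_E=sE+O(\sqrt E)$, its variance is $v_E=(v+o(1))E$, and the third absolute central moments of its terms sum to $O(E)$. Let $\Psi$ be the standard normal distribution function and $\delta=\sqrt{v_E}/m_E$. For $t=m_E(1+u\delta)\ge sE/2$, the Berry--Esseen theorem yields, uniformly,
\begin{equation}\label{BE}
\frac{K(t)}t=c_\infty\frac{\Psi(u)}{1+u\delta}+O(E^{-1/2}).
\end{equation}

Put $u_0=\sqrt{2\ln(1/\delta)}$. At $u=u_0$, the fraction on the right is at least $1-\delta-u_0\delta$. For fixed $\eta\in(0,1)$ and small $\delta$, it is at most
\begin{itemize}
\item $1/(1+(1-\eta)u_0\delta)$, if $u\ge(1-\eta)u_0$;
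\item $1-\delta^{1-\eta}$, if $0\le u\le(1-\eta)u_0$;
\item $3/4$, if $u<0$ and $1+u\delta\ge1/3$.
\end{itemize}
Its supremum is therefore $1-(1+o(1))u_0\delta$. Finally, $u_0\delta=(1+o(1))s^{-1}\sqrt{v\ln E/E}$, which dominates the error in \eqref{BE}. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{noise}}\label{pnoise}
We use Lemma~\ref{std} and the bound $\Pr(\chi_m^2\le m/2)\le e^{-m/16}$. With probability $1-O(1/n)$,
\begin{align*}
\tau_k&\ge dE/2,&\|\X\|&\le\sqrt{kd}+\sqrt E+\sqrt{2L},\\
\|\N\|&\le\sigma(\sqrt M+\sqrt E+\sqrt{2L}),&\|\N\|_F&\le\sigma(\sqrt{ME}+\sqrt{2L}).
\end{align*}
Since $dE\ge32L$ and $M\ge L$, it follows that
\[
\Phi L\le L\|\X\|^2/\tau_k=O(kd+L),\qquad(L\|\N\|^2+d\|\N\|_F^2)/\tau_k=O(\sigma^2M).
\]
Theorem~\ref{suff} now applies with $\eps=1/2$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{four}}\label{pfour}
We use an elementary inequality of Hardy type. Let $\nu$ be a measure on $(0,\infty)$ with $\int_{r\le u}r^2\,d\nu\le\phi u^2$ for all $u$, and let $b=\int r^2\,d\nu$. Since $r=\int_r^\infty r^2u^{-2}\,du$,
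\begin{equation}\label{hardy}
\int r\,d\nu\le\int_0^\infty\min\{\phi,b/u^2\}\,du=2\sqrt{\phi b}.
\end{equation}

Let $r_e=\|\mathbf x_{1,e}\|$ and $g(u)=\Ex[r_1^21\{r_1^2\le u\}]$. Then $g(u)\le c_1\max\{u,0\}$. By scaling, it suffices to consider $t=1$ in \eqref{cE}. Put $A_E=\{\sum_{e\le E}r_e^2\le1\}$. The norm of the symmetric matrix in \eqref{cE} is at most its largest absolute row sum, and hence at most
\[
\beta_E=\Ex\Big[r_1\sum_{e\le E}r_e\,1_{A_E}\Big]=\frac1E\,\Ex\Big[\Big(\sum_{e\le E}r_e\Big)^21_{A_E}\Big].
\]
We show by induction that $\beta_E\le4c_1$. Clearly $\beta_1\le c_1$.

Let $\rho=1-\sum_{e=2}^Er_e^2$ and $w=\Ex[r_1^21_{A_E}]=\Ex g(\rho)$. Then
\[
w/c_1\le\Ex[\rho\,1\{\rho\ge0\}],\qquad(E-1)w\le\Ex[(1-\rho)1\{\rho\ge0\}].
\]
Adding these gives $(E-1)w\le1-w/c_1$. Condition on $r_2,\dots,r_E$ and apply \eqref{hardy} to the law of $r_1$ restricted to $r_1^2\le\rho$. With the Cauchy--Schwarz inequality and the induction hypothesis, we obtain
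\begin{align*}
\beta_E&\le w+2\sqrt{c_1}\,\Ex\Big[\sqrt{g(\rho)}\sum_{e=2}^Er_e\Big]\le w+2\sqrt{c_1w(E-1)\beta_{E-1}}\\
&\le w+4c_1\sqrt{1-w/c_1}\le4c_1-w.
\end{align*}
For $E=\infty$, \eqref{hardy} directly gives $\|\Ex\mathbf x\|^2\le(\Ex r_1)^2\le4c_1s$.

For sharpness, take the density $1/(ax)$ on $[e^{-a},1]$. Then $c_1\le1/(2a)$ and $c_\infty=(2/a)\tanh(a/2)$. Thus $c_\infty/c_1\to4$ as $a\to\infty$. Since $c_E\to c_\infty$, finite volumes approach the same ratio. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{price}}\label{pprice}
By scaling, consider $t=1$ in \eqref{Phi}, and let $T=\{i\in S:\tau_i\le1\}$. Fix a unit vector $\mathbf w\in\mathbb R^E$. Put $a_i=\|\X_i\mathbf w\|\le1$ for $i\in T$, and let $r_{ie}$ be the norm of the $e$-th column of $\X_i$.

For $J\subseteq T$, apply \eqref{hardy} to the counting measure of the nonzero values among $(r_{ie})_{i\in J}$. This gives
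\[
\sum_{i\in J}a_i\le\sum_e|w_e|\sum_{i\in J}r_{ie}\le2\sqrt\phi\sum_e|w_e|\Big(\sum_{i\in J}r_{ie}^2\Big)^{1/2}\le2\sqrt{\phi|J|}.
\]
Arrange the $a_i$ in decreasing order and pad them with zeros to length $k$. Their partial sums are at most $f(j)=\min\{j,2\sqrt{\phi j}\}$. Summation by parts gives $\sum_ja_j^2\le\sum_ja_j(f(j)-f(j-1))$. By the Cauchy--Schwarz inequality,
\[
\|\X_T\mathbf w\|^2=\sum_ja_j^2\le\sum_j(f(j)-f(j-1))^2\le\int_0^kf'(x)^2\,dx\le4\phi+\phi\ln_+\frac k{4\phi}.
\]
This proves \eqref{priceeq}.

For the converse, index the nonzero rows by $(g,j)$ with $1\le g\le G$ and $1\le j\le B$. Set
\[
\X_{(g,j),e}=\sqrt g\;1\{j\equiv e\ (\mathrm{mod}\ g)\},\qquad1\le e\le B.
\]
Each column has $B/g$ entries of energy $g$, for each $g\le G$. Hence $\Phi(\X^{(e)})=B$. Every nonzero row has energy $B$. Its squared inner product with $B^{-1/2}(1,\dots,1)$ is $B/g$. Summing over the rows and dividing by $B$ gives $\Phi(\X)=\Phi_1(\X)\ge B\sum_{g\le G}1/g$. \hfill$\blacksquare$

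\subsection{Proof of Corollary~\ref{loglog}}\label{ploglog}
Apply \eqref{priceeq} with $\phi=M_0/((2+\eps)L)$. Since $M_0\ge k$, we have $k/(4\phi)\le L$. Thus $\Phi(\X)\le\phi(4+\ln L)$, and Theorem~\ref{suff} gives the first claim.

For the second, use the matrix of Theorem~\ref{price} with $G=\lfloor L/(\ln L)^2\rfloor$, and set $M_0=\lceil(2+\eps)BL\rceil$. Then $B\le G!=n^{o(1)}$ and $L+k\ln L=o(M_0)$. Theorem~\ref{suff}, applied to each column with its own sparsity, and a union bound over the $B$ columns give separate recovery.

The row energies are equal, and $\Phi_1(\X)\ge(1-o(1))B\ln L$. Moreover, $(1-\eps)(2+\eps)<2-\eps$. So Theorem~\ref{conv}, with $l=1$ and $q=0$, applies throughout the stated range of $M$ for large $n$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{TGS} J. A. Tropp, A. C. Gilbert, and M. J. Strauss, ``Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit,'' \emph{Signal Process.}, vol. 86, 2006.
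\bibitem{EKB} Y. C. Eldar, P. Kuppinger, and H. B\"olcskei, ``Block-sparse signals: Uncertainty relations and efficient recovery,'' \emph{IEEE Trans. Signal Process.}, vol. 58, 2010.
\bibitem{LWC} L. Lu, Z. Wang, and S. Chen, ``Joint block-sparse recovery using simultaneous BOMP/BOLS,'' arXiv preprint, Apr. 2023.
\bibitem{GRSV} R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, ``Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms,'' \emph{J. Fourier Anal. Appl.}, vol. 14, 2008.
\bibitem{ER} Y. C. Eldar and H. Rauhut, ``Average case analysis of multichannel sparse recovery using convex relaxation,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{DE} M. E. Davies and Y. C. Eldar, ``Rank awareness in joint sparse recovery,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{DLJH} J.-F. Determe, J. Louveaux, L. Jacques, and F. Horlin, ``On the noise robustness of simultaneous orthogonal matching pursuit,'' arXiv:1602.03400.
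\bibitem{JR} Y. Jin and B. D. Rao, ``Support recovery of sparse signals in the presence of multiple measurement vectors,'' arXiv:1109.1895.
\bibitem{BF} E. van den Berg and M. P. Friedlander, ``Joint-sparse recovery from multiple measurements,'' arXiv:0904.2051.
\bibitem{TG} J. A. Tropp and A. C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{FR} A. K. Fletcher and S. Rangan, ``Orthogonal matching pursuit: A Brownian motion analysis,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
\bibitem{KLY} J. M. Kim, O. K. Lee, and J. C. Ye, ``Compressive MUSIC: Revisiting the link between compressive sensing and array signal processing,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{BD} J. D. Blanchard and M. E. Davies, ``Recovery guarantees for rank aware pursuits,'' \emph{IEEE Signal Process. Lett.}, vol. 19, 2012.
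\bibitem{FRG} A. K. Fletcher, S. Rangan, and V. K. Goyal, ``Ranked sparse signal support detection,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
\bibitem{HDS} C. Herzet, A. Dr\'emeau, and C. Soussen, ``Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{OWJ} G. Obozinski, M. J. Wainwright, and M. I. Jordan, ``Support union recovery in high-dimensional multivariate regression,'' \emph{Ann. Statist.}, vol. 39, 2011.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{DS} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1. North-Holland, 2001.
\bibitem{Mu} R. J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\end{thebibliography}
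\end{document}
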